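# A SHORT PROOF OF THE WENCZEL–EBERHARD SUM THEOREM FOR SLICE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

Wenczel and Eberhard proved that, in a Banach space, the sum of two slice convergent families of proper closed convex functions is slice convergent under three conditions. One family has uniformly compactly epi-Lipschitz recession cones; the difference of the domains of the limits generates a dense cone; and the infimal convolution of the conjugates of the limits has equal weak\* and strong closures. We give a short, self-contained proof, using a finite cover of a compact set, a convex combination and two applications of the Hahn–Banach theorem. The proof needs only the first two conditions and is valid in every real normed space.

## 1. INTRODUCTION

Outside reflexive spaces, slice convergence takes over much of the role of Mosco convergence in the approximation of convex problems [2]. Constraints and penalties enter such problems by addition. One therefore asks when slice convergence of $f_v$ to $f_w$ and of $g_v$ to $g_w$, as the parameter $v$ tends to $w$, passes to the sums $f_v+g_v$. Some qualification is needed, even for indicators of hyperplanes in $l^2$ (see the end of [11, Section 4]). Sufficient conditions were given by Lahrache [5] and Bagh [1], and uniform qualification conditions were later studied by El Hajioui and Mentagui [4]; see also [7, 12].

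The main theorem of Wenczel and Eberhard [11, Theorem 4.11] places the uniformity requirement on just one of the two families. For proper closed convex functions on a Banach space $X$, it gives slice convergence of the sums under the following assumptions. There are $r>0$ and a compact set $H\subseteq X$ with

$$B(0,r)\subseteq \operatorname{rec} g_v-H\quad\text{for all } v \text{ near } w, \tag{1.1}$$

the limit functions satisfy

$$\overline{\operatorname{cone}}\,(\operatorname{dom} f_w-\operatorname{dom} g_w)=X, \tag{1.2}$$

and the weak\* and strong closures of $f_w^*\,\square\, g_w^*$ agree.

Their proof, the only one known to us, takes place in the dual space. It rests on the bicontinuity of conjugation and on a description of dual slice convergence by bounded-weak\* epi-limits. It then uses the Krein–Šmulian theorem, the uniform boundedness principle and weak\* locally compact cones. Functions that are uniformly bounded below are treated first, and the general case is reached by truncation.

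We need none of these steps. Our main observation (Lemma 3.1) is that, for slice convergent families, (1.1) and (1.2) yield constants $\delta,\mu>0$ such that

$$\overline B(0,\delta)\subseteq \big(\{f_v\le\mu\}\cap \overline B(0,\mu)\big)-\{g_v\le\mu\}\quad\text{for all } v\text{ near } w. \tag{1.3}$$

The reason is that $H$ can be approximated using finitely many points of the limit domains, and finitely many points can be followed simultaneously as $v$ varies. Up to a change of constants, (1.3) is the condition of Penot [6] that appears as (4.3) in [11]. Thus Theorem 4.11 of that paper turns out to be a special case of its Corollary 4.4. In Section 4 we prove the sum theorem directly from (1.3), without completeness and without the closure condition. Section 5 recovers the application to $l^1$ control.

The individual devices are familiar. The separation argument in Lemma 3.1 is a variant of Rådström's cancellation argument [8]. Finite nets of $H$ are already used to estimate functionals in [11, Lemma 4.8], and the connection between compactly epi-Lipschitz convex sets and interiority is developed by Borwein, Lucet and Mordukhovich [3]. Lemma 4.1 is Penot's result, which we prove by a convex combination of the kind used by Robinson [9]. Lemma 4.2 combines classical perturbation duality [10] with the addition of affine minorants from [11, Lemma 4.10]. Our contribution is the reduction to (1.3) and the short proof that results. We claim no priority for the consequences of (1.3), and we have not compared our argument with the full texts of [4, 7, 12].

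## 2. PRELIMINARIES

Throughout, $X$ is a real normed space with dual $X^*$, $W$ is a topological space and $w\in W$. "For $v$ near $w$" means for every $v$ in some neighbourhood of $w$, including $v=w$. Open and closed balls are written $B(x,\rho)$ and $\overline B(x,\rho)$. For $A\subseteq X$ we write $\operatorname{co}A$ for the convex hull, $\operatorname{cone}A:=\bigcup_{\lambda>0}\lambda A$, and $S(A,x^*):=\sup_{a\in A}\langle x^*,a\rangle$.

Let $\Gamma(X)$ be the class of proper lower semicontinuous convex functions on $X$. For $f\in\Gamma(X)$, the domain is $\operatorname{dom}f:=\{x\mid f(x)<+\infty\}$, the sublevel sets are abbreviated to $\{f\le\mu\}$, and the conjugate is $f^*(x^*):=\sup_x(\langle x^*,x\rangle-f(x))$. The symbol $\square$ denotes infimal convolution. The nonempty sublevel sets of $g\in\Gamma(X)$ have a common recession cone, denoted $\operatorname{rec}g$. We use only that it is a cone and that

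$$\{g\le\mu\}+\operatorname{rec}g\subseteq\{g\le\mu\}. \tag{2.1}$$

We work with the same description of slice convergence as [11, Definitions 2.4 and 3.3].

**DEFINITION 2.1.** Let $\{f_v\}_{v\in W}$ be a family in $\Gamma(X)$.

1. The family is *epi-upper-semicontinuous* (epi-u.s.c.) at $w$ if, given $x\in\operatorname{dom}f_w$ and $\varepsilon>0$, for $v$ near $w$ there is $x_v\in B(x,\varepsilon)$ with $f_v(x_v)<f_w(x)+\varepsilon$.
2. It is *upper slice convergent* to $f_w$ if, given $(x^*,\eta)\in X^*\times\mathbb R$ with $f_w^*(x^*)<\eta$, a net $v_\alpha\to w$ and a bounded net $x_\alpha$ in $X$, we eventually have $f_{v_\alpha}(x_\alpha)>\langle x^*,x_\alpha\rangle-\eta$.
3. It is *slice convergent* to $f_w$ if it has both properties.

These properties involve only the $f_v$ with $v$ near $w$. Closed convex sets slice converge when their indicator functions do.

The proof uses two standard forms of the Hahn–Banach theorem.

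**(HB1)** If $D\subseteq X$ is nonempty, closed and convex and $z\notin D$, there is $x^*\in X^*$ of norm one with $S(D,x^*)<\langle x^*,z\rangle$.

**(HB2)** If $p:X\to[-\infty,+\infty]$ is convex, finite at $0$ and bounded above near $0$, there is $y^*\in X^*$ with $p(z)\ge p(0)+\langle y^*,z\rangle$ for all $z\in X$.

For (HB2), note that the epigraph of $p$ has nonempty interior, so it has a closed supporting hyperplane at $(0,p(0))$. This hyperplane is not vertical because $p<+\infty$ near $0$.

## 3. UNIFORM INTERIORITY FOR DIFFERENCES OF LEVEL SETS

Conditions (1.1) and (1.2) enter the proof only through the next lemma.

**LEMMA 3.1.** *Let $\{f_v\}_{v\in W}$ and $\{g_v\}_{v\in W}$ be families in $\Gamma(X)$ that are epi-u.s.c. at $w$ and satisfy (1.1) and (1.2). Then (1.3) holds for some $\delta,\mu>0$.*

PROOF: By (1.2) and the compactness of $H$, there are finitely many $a_i\in\operatorname{dom}f_w$, $b_i\in\operatorname{dom}g_w$ and $\lambda_i>0$ $(1\le i\le m)$ such that the balls $B(\lambda_i(a_i-b_i),r/4)$ cover $H$. Put

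$$\Lambda:=\max_i\lambda_i,\qquad \delta:=\frac{r}{2\Lambda},\qquad \mu:=1+\max_i\max\{\|a_i\|,\,f_w(a_i),\,g_w(b_i)\}.$$

Apply Definition 2.1(1) at these finitely many points, with $\varepsilon=\min\{1,r/(8\Lambda)\}$. For each $v$ near $w$ we obtain $a_i'\in\{f_v\le\mu\}\cap\overline B(0,\mu)$ and $b_i'\in\{g_v\le\mu\}$ with

$$H\subseteq\bigcup_{i=1}^m B\big(\lambda_i(a_i'-b_i'),\,r/2\big). \tag{3.1}$$

Fix any such $v$ for which the inclusion in (1.1) also holds, and set

$$D:=\operatorname{co}\{a_1',\dots,a_m'\}-\{g_v\le\mu\}.$$

This set is nonempty and convex, and it is closed because it is the difference of a compact set and a closed set. It lies in the right-hand side of (1.3), so it suffices to show that every $z\notin D$ has $\|z\|>\delta$.

Given such a $z$, (HB1) provides $x^*$ of norm one with $S(D,x^*)<\|z\|$. By (2.1) we have $D-\operatorname{rec}g_v\subseteq D$. Since $x^*$ is bounded above on $D$, it must be nonnegative on the cone $\operatorname{rec}g_v$. The ball is symmetric, so (1.1) says that $B(0,r)\subseteq H-\operatorname{rec}g_v$, and hence $r\le S(H,x^*)$. Using (3.1) and $a_i'-b_i'\in D$, we get

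$$r\le S(H,x^*)\le \frac r2+\max_i\lambda_i\langle x^*,a_i'-b_i'\rangle<\frac r2+\Lambda\|z\|.$$

Therefore $\|z\|>\delta$. ∎

## 4. SUM THEOREMS IN NORMED SPACES

Under (1.3), the domains of $f_v$ and $g_v$ meet for $v$ near $w$, because the right-hand side contains $0$. Hence $f_v+g_v\in\Gamma(X)$ for these $v$. We treat the two halves of slice convergence in turn.

**LEMMA 4.1.** *Let $\{f_v\}_{v\in W}$ and $\{g_v\}_{v\in W}$ be families in $\Gamma(X)$ that are epi-u.s.c. at $w$ and satisfy (1.3). Then $\{f_v+g_v\}$ is epi-u.s.c. at $w$.*

PROOF: Let $x\in\operatorname{dom}(f_w+g_w)$ and $0<t<1$. For $v$ near $w$, choose $x_v,y_v\in B(x,t\delta/2)$ with $f_v(x_v)<f_w(x)+t$ and $g_v(y_v)<g_w(x)+t$. Since $\|y_v-x_v\|<t\delta$, condition (1.3) lets us write

$$\frac{1-t}{t}\,(y_v-x_v)=a_v-b_v,\qquad\text{with } \|a_v\|\le\mu,\quad f_v(a_v)\le\mu,\quad g_v(b_v)\le\mu.$$

Then

$$z_v:=(1-t)x_v+ta_v=(1-t)y_v+tb_v.$$

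Use the first expression to estimate $\|z_v-x\|$ and $f_v(z_v)$, and the second to estimate $g_v(z_v)$. By convexity,

$$\|z_v-x\|\le t\big(\delta/2+\mu+\|x\|\big),\qquad (f_v+g_v)(z_v)\le(1-t)\big((f_w+g_w)(x)+2t\big)+2t\mu.$$

These bounds do not depend on $v$, and they tend to $0$ and $(f_w+g_w)(x)$ as $t\downarrow0$. Given $\varepsilon>0$, a sufficiently small $t$ therefore verifies Definition 2.1(1). ∎

**LEMMA 4.2.** *Let $\{f_v\}_{v\in W}$ and $\{g_v\}_{v\in W}$ be families in $\Gamma(X)$ that are upper slice convergent to $f_w$ and $g_w$ and satisfy (1.3). Then $\{f_v+g_v\}$ is upper slice convergent to $f_w+g_w$.*

PROOF: Suppose $\gamma:=(f_w+g_w)^*(x^*)<\eta$. Since $f_w+g_w$ is proper, $\gamma$ is finite. The function

$$p(z):=\inf_{x\in X}\big(f_w(x)+g_w(x-z)-\langle x^*,x\rangle\big)$$

is convex and has $p(0)=-\gamma$. By (1.3) at $v=w$, it is at most $2\mu+\mu\|x^*\|$ on $\overline B(0,\delta)$. Take $y^*$ from (HB2). Putting $z=x-y$, we obtain

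$$f_w(x)+g_w(y)-\langle x^*,x\rangle\ge-\gamma+\langle y^*,x-y\rangle\qquad(x,y\in X).$$

Rearranging and taking suprema over $x$ and $y$ gives

$$f_w^*(x^*+y^*)+g_w^*(-y^*)\le\gamma. \tag{4.1}$$

Neither term is $-\infty$, so we can write $\eta=\eta_1+\eta_2$ with $f_w^*(x^*+y^*)<\eta_1$ and $g_w^*(-y^*)<\eta_2$. If $v_\alpha\to w$ and $x_\alpha$ is bounded, then eventually

$$f_{v_\alpha}(x_\alpha)>\langle x^*+y^*,x_\alpha\rangle-\eta_1\qquad\text{and}\qquad g_{v_\alpha}(x_\alpha)>\langle -y^*,x_\alpha\rangle-\eta_2.$$

Adding these gives $(f_{v_\alpha}+g_{v_\alpha})(x_\alpha)>\langle x^*,x_\alpha\rangle-\eta$. ∎

The main theorem follows at once.

**THEOREM 4.3.** *Let $X$ be a real normed space and $W$ a topological space. Let $\{f_v\}_{v\in W}$ and $\{g_v\}_{v\in W}$ be families in $\Gamma(X)$ that slice converge to $f_w$ and $g_w$ as $v\to w$. Suppose that:*

1. *there are $r>0$ and a compact $H\subseteq X$ with $B(0,r)\subseteq\operatorname{rec}g_v-H$ for $v$ near $w$;*
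2. *$\operatorname{cone}(\operatorname{dom}f_w-\operatorname{dom}g_w)$ is dense in $X$.*

*Then $f_v+g_v\in\Gamma(X)$ for $v$ near $w$, and $f_v+g_v$ slice converges to $f_w+g_w$.*

PROOF: Lemma 3.1 gives (1.3), and with it the properness of the sums. Lemmas 4.1 and 4.2 give the convergence. ∎

**REMARK 4.1.** Theorem 4.3 contains [11, Theorem 4.11], whose closure condition follows from the other hypotheses. Indeed, (4.1) gives $f_w^*\,\square\,g_w^*\le(f_w+g_w)^*$, and the reverse inequality always holds. So $f_w^*\,\square\,g_w^*$ is a conjugate function and is already weak\* closed. Also, (1.3) at $v=w$ shows that the cone in assumption 2 is all of $X$.

**REMARK 4.2.** Lemmas 4.1 and 4.2 show that (1.3) alone carries slice convergence through addition in any real normed space. Hence completeness can also be removed from [11, Corollary 4.4], a point left undecided in that paper.

To apply the theorem to subspaces, note that assumption 1 holds whenever the cones $\operatorname{rec}g_v$, for $v$ near $w$, contain a fixed closed subspace $N$ of finite codimension. Indeed, let $P$ be a continuous finite-rank projection with kernel $N$, and let $H$ be the closure of $-P(B(0,1))$. Then $H$ is compact, and the identity $x=(x-Px)-(-Px)$ gives $B(0,1)\subseteq N-H$. We obtain [11, Corollary 4.13] in normed spaces.

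**COROLLARY 4.4.** *Let $M_v$ and $N_v$ be closed subspaces of a real normed space $X$ that slice converge to $M_w$ and $N_w$. Suppose that $M_w+N_w$ is dense, and that some finite-dimensional subspace $F\subseteq X^*$ contains $N_v^\perp$ for all $v$ near $w$. Then $M_v\cap N_v$ slice converges to $M_w\cap N_w$.*

PROOF: For $v$ near $w$, the subspace $N_v$ contains $N:=\bigcap_{x^*\in F}\ker x^*$, which is closed and of finite codimension. Apply Theorem 4.3 to the indicators of $M_v$ and $N_v$. ∎

## 5. AN APPLICATION TO CONSTRAINED PROBLEMS IN $l^1$

The control problem in [11, Section 5] leads to minimising a continuous function over $C\cap M$. Here $M$ is a closed affine subspace of $l^1$ of finite codimension, and

$$C:=\{e\in l^1\mid B_i\le e_i\le A_i\text{ for all }i\}.$$

The question is whether the infimum changes when $e$ is required to have a rational $z$-transform. Finitely supported sequences have this property, so the following version of [11, Corollary 5.1] gives conditions under which it does not. We state explicitly the sign condition that keeps truncations inside $C$.

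**COROLLARY 5.1.** *Suppose that $B_i\le0\le A_i$ for all $i\ge n_0$, and that $\operatorname{cone}(C-M)$ is dense in $l^1$. Then the finitely supported members of $C\cap M$ are dense in $C\cap M$.*

PROOF: For $n\ge n_0$, let $f_n$ be the indicator of $C_n:=\{e\in C\mid e_i=0\text{ for }i\ge n\}$, and let $f_\infty$ be the indicator of $C$. Truncation shows that this family is epi-u.s.c. at $\infty$. It is upper slice convergent because $f_n\ge f_\infty$.

Let $g_n=g_\infty$ be the indicator of $M$, whose recession cone is a closed subspace of finite codimension. By Theorem 4.3, $C_n\cap M$ slice converges to $C\cap M$. In particular, $\bigcup_n(C_n\cap M)$ is dense in $C\cap M$. ∎
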